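\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Mloc}{\mathcal{M}_{\mathrm{loc}}}
\newcommand{\Msym}{\mathcal{M}_{\mathrm{sym}}}
\newcommand{\Mstu}{\mathcal{M}_{\mathrm{stu}}}

\title{Speed Limits for Invisible Defection\\ under Finite-Window Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that defects slowly can displace a multi-agent system while only slightly raising the alarm probability of an adaptive control chart.
We ask how fast it can move if it may not raise the per-step alarm probability at all, for any translation-invariant monitor of the last $w+1$ observations.
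We model the monitored statistic as a level plus i.i.d.\ light-tailed noise, and let the adversary set the level using past observations.
We give an exact variational formula for the largest asymptotic speed, and show that it is positive unless $w$ observations determine a constant level exactly.
For Gaussian noise of variance $\sigma^2$ the speed is $\sigma\sqrt{12/(\pi w(w+1)(2w+1))}$, and a linear feedback rule attains it.
We then restrict to monitors that are also scale-invariant, as the adaptive Shewhart chart is.
For Gaussian noise, fixed $w\ge2$ and fixed confidence, this lowers the optimal time to reach displacement $\delta$ from $\Theta(\delta)$ to $\Theta(\log^2\delta/\log\log\delta)$.
\end{abstract}

\section{Introduction}

An adaptive monitor judges a system against its own recent past.
For example, Helm, Priebe and Duderstadt \cite{helm} summarize a population of generative agents by a low-dimensional trajectory, the iso-mirror \cite{athreya}.
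Their chart signals when the newest point is too many standard deviations from the mean of the previous $w$ points.
It tolerates agents that learn, and they show that it also tolerates sleeper agents that defect slowly.

Their theorem concerns one chart and a bounded displacement, and the excess alarm probability vanishes only as the duration of the attack tends to infinity.
They define an \emph{optimal defector} as one that finishes soonest, and give a heuristic estimate of the time their own schedule takes.
They also suggest running several charts together, and conjecture that every monitor can be evaded and every fixed attack can be caught.

We study the strongest form of their per-step evasion criterion.
The excess alarm probability must be zero, and a single attack must work against all translation-invariant monitors with a given window.
Our adversary is stronger than theirs: it reads the chart and sets the level of the monitored statistic, to which i.i.d.\ light-tailed noise is then added.
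In this model we prove three results.
\begin{enumerate}
\item \textbf{An exact speed limit.}
We determine the largest asymptotic growth rate of the expected displacement (Theorem~\ref{thm:speed}).
It lies between $R_w/w$ and $4R_{\lceil w/2\rceil}/w$, where $R_n$ is the least mean absolute error of an equivariant location estimator based on $n$ observations.
It has order $w^{-3/2}$ for noise with finite Fisher information and $w^{-2}$ for uniform noise.
\item \textbf{The optimal defector for Gaussian noise.}
We compute the speed limit and give an explicit attack that attains it.
We also find the optimal time to reach displacement $\delta$, including the leading constant as $\delta\to\infty$, for every window and confidence level (Theorem~\ref{thm:gauss}).
\item \textbf{The cost of an adaptive scale.}
If the monitors are also scale-invariant, then for Gaussian noise, fixed $w\ge2$ and fixed confidence, the optimal time is $\Theta(\log^2\delta/\log\log\delta)$ (Theorem~\ref{thm:stu}).
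\end{enumerate}
Each result consists of a construction and a matching bound on all attacks in the model.

\section{Related Work}

\paragraph{Slow attacks on adaptive detectors.}
The closest work is \cite{helm}, from which we take the problem and the per-step criterion.
Gradual poisoning was studied earlier for PCA-based detectors \cite{rubinstein}.
Kloft and Laskov \cite{kloft} found optimal attacks, with linear displacement, on finite-window centroid detectors with a given acceptance radius.
These attacks target a particular detector.
Atarmla \cite{atarmla} shows that a monitor required to tolerate a class $\mathcal D$ of drifts is blind, in the worst case, to faults in $\mathcal D-\mathcal D$.
Our monitors need only tolerate a level that is constant across the window, so that argument yields no drift here.
Hinder, Vaquet and Hammer \cite{hinder} characterize the drifts missed by two-window detectors, and note that detectors testing for any drift inside a window escape their attacks.
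Ours use dependence between observations and defeat such detectors too, provided they are translation-invariant.

\paragraph{Stealthy attacks on control systems.}
Attacks that preserve the law of a residual are standard in remote state estimation \cite{guo}.
Some use past data and preserve it only within a detection window \cite{zhou}; see \cite{mairaj} for a recent discussion.
There the law of the monitored signal itself is preserved.
Here it is preserved only up to translation or scaling, and the question is how fast the signal can escape.
We know of no earlier determination of that speed.

\paragraph{Local constraints and global behavior.}
Walks with $k$-wise independent steps can behave very differently from walks with independent steps \cite{bkr}, and our attacks are in that spirit.
We borrow several standard ideas.
Equivariant estimation is due to Pitman \cite{pitman}.
Bounding a long-run average by adding a telescoping term, and showing by duality that the bound is sharp, is familiar from ergodic optimization \cite{jenkinson}.
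Our steering step is a Gibbs update along a group orbit \cite{liu}, and our changes of scale resemble simulated tempering \cite{marinari}.

\section{Methods}

\paragraph{Setting.}
As in the experiments of \cite{helm}, the monitored statistic is a one-dimensional iso-mirror.
As in their theory, it is i.i.d.\ when there is no attack.
We write
\[
S_t=m_t+\varepsilon_t,\qquad t\in\mathbb Z,
\]
where the $\varepsilon_t$ are i.i.d.\ with law $F$ and $m_t$ is the displacement caused by the adversary.
Let $U$ be a random seed independent of the noise, and let $\mathcal F_t$ be generated by $U$ and $(\varepsilon_s)_{s\le t}$.

\begin{definition}[Attack]
An \emph{attack} is a real sequence $(m_t)$ such that $m_t=0$ for $t\le0$ and $m_t$ is $\mathcal F_{t-1}$-measurable.
\end{definition}

One sleeper agent has this power in a simple averaging system.
Suppose $N$ honest agents share a scalar perspective $m_{t-1}$ and update it to the mean of their $N$ values and the sleeper's announcement.
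A sleeper that can read the chart realizes any attack by announcing $(N+1)m_t-Nm_{t-1}$.

\subsection{Window monitors}

Fix $w\ge1$.
A \emph{monitor} is a measurable map $A:\R^{w+1}\to[0,1]$.
It signals at time $t$ with probability $A(S_{t-w},\dots,S_t)$, and its false alarm rate is $\alpha_A=\E A(\varepsilon_0,\dots,\varepsilon_w)$.
Writing $\one$ for the all-ones vector, we consider three classes.
\begin{itemize}
\item \emph{Translation-invariant monitors}, $\Mloc$: $A(x+c\one)=A(x)$ for all $c\in\R$.
\item \emph{Two-sided monitors}, $\Msym\subset\Mloc$: in addition, $A(-x)=A(x)$.
\item \emph{Studentized monitors}, $\Mstu\subset\Mloc$: in addition, $A(\lambda x)=A(x)$ for all $\lambda>0$.
\end{itemize}
Translation invariance is what lets a chart absorb a legitimate shift within $w$ steps \cite[Lemma 1]{helm}.
The class $\Msym$ is natural because an iso-mirror is defined only up to a rigid motion.
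The adaptive Shewhart chart lies in all three classes, and each class is closed under running several monitors together.

\subsection{Invisible attacks}

\begin{definition}[Invisibility]
An attack is \emph{invisible} to a class $\mathcal M$ if $\E A(S_{t-w},\dots,S_t)\le\alpha_A$ for all $A\in\mathcal M$ and $t\ge1$.
For $\delta>0$ and $\eta\in(0,1)$, the \emph{optimal defection time} $T^*(\delta,\eta;\mathcal M)$ is the least $T$ such that some attack invisible to $\mathcal M$ has $\Pr(|m_T|\ge\delta)\ge1-\eta$.
\end{definition}

Each class is closed under $A\mapsto1-A$, so invisibility forces equality.
It says that every window statistic with the relevant invariance has exactly its in-control law.

Zero tolerance is the case in which the size of the target matters.
If an excess $\epsilon>0$ is allowed, the adversary can jump by $\delta$ at a time uniform on $\{1,\dots,\lceil w/\epsilon\rceil\}$.
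A given window straddles the jump with probability at most $\epsilon$, whatever $\delta$ is.

\section{Theory}

We first characterize invisibility and then state the three results.
All proofs are in Appendix~\ref{app}.

\subsection{Setup and Assumptions}

\begin{assumption}[Noise]\label{ass}
$F$ has mean $0$ and variance $\sigma^2>0$, and $\E e^{\lambda|\varepsilon_0|}<\infty$ for some $\lambda>0$.
\end{assumption}

After centering, this follows from Assumptions 1 and 2 of \cite{helm}.
Let $\mu=F^{\otimes w}$, and write $\nu(f)=\int f\,d\nu$.
The \emph{residual vector}
\[
r_t=(S_{t-w},\dots,S_{t-1})-m_t\one
\]
is the recent past as seen from the level the adversary has just chosen.

\begin{lemma}[Residual law]\label{lem:law}
Under Assumption~\ref{ass}, an attack is invisible to $\Mloc$ if and only if $r_t\sim\mu$ for every $t\ge1$.
If such an attack is independent of the noise, then $m\equiv0$ almost surely.
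\end{lemma}

Thus an invisible attack needs feedback.
To describe what feedback can achieve, define
\[
Pf(x_1,\dots,x_w)=\E f(x_2,\dots,x_w,\varepsilon_0).
\]
The operator $P$ preserves $\mu$, is a contraction on $L^1(\mu)$, and satisfies $P^wf=\mu(f)$.
An \emph{estimator} on $\R^n$ is an $F^{\otimes n}$-integrable function $u$ with $u(x+c\one)=u(x)+c$.
Taking infima over estimators on $\R^n$ and $\R^w$ respectively, set
\begin{equation}\label{eq:v}
R_n=\inf_u\E|u(\varepsilon_1,\dots,\varepsilon_n)|,
\qquad
v_w=\inf_u\|Pu-u\|_{L^1(\mu)}.
\end{equation}
In words, $v_w$ measures how small the predictable one-step change of a sliding location estimate can be made.

\subsection{The Speed Limit}

\begin{theorem}[Speed limit]\label{thm:speed}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item Every attack invisible to $\Mloc$ has $\limsup_n\E|m_n|/n\le v_w$.
Some attack invisible to $\Mloc$ has $\E|m_n|\ge nv_w$ for all $n\ge1$.
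\item We have $R_w/w\le v_w\le4R_{\lceil w/2\rceil}/w$.
If $R_w=0$, then every attack invisible to $\Mloc$ has $m\equiv0$ almost surely.
\item If $F$ is symmetric, the upper bound in (1) also holds for attacks invisible to $\Msym$.
Moreover, for every $s\in(-v_w,v_w)$ there is an attack invisible to $\Msym$ such that, for each $A\in\Msym$, almost surely
\[
\frac{m_n}{n}\to s
\qquad\text{and}\qquad
\frac1n\sum_{t=1}^nA(S_{t-w},\dots,S_t)\to\alpha_A.
\]
\end{enumerate}
\end{theorem}

The upper bound follows by tracking the level with an estimator.
For the construction, a dual optimizer of \eqref{eq:v} splits $\mu$ into two components that drift in opposite directions.
The adversary selects one component at the start and keeps its residuals in that law forever.
In part (3) it chooses the direction, and even the long-run alarm frequency along a single run is nominal.

\begin{corollary}[Dependence on the noise]\label{cor}
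Under Assumption~\ref{ass}, $v_w\le6\sigma w^{-3/2}$, and $v_w>0$ whenever $F$ has a density.
If $F$ has finite Fisher information $I$, then $v_w\ge w^{-3/2}/(8\sqrt I)$.
If $F$ is uniform on $[-\frac12,\frac12]$, then $1/(2w(w+1))\le v_w\le4/w^2$.
There is also a continuous, compactly supported $F$ with $R_w=0$ for all $w\ge2$.
\end{corollary}

The last example shows that the noise assumptions of \cite{helm} alone do not guarantee that an invisible attack can move at all.

\subsection{Optimal Defection under Gaussian Noise}

Let $J=1^2+2^2+\dots+w^2$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{theorem}[Optimal defector]\label{thm:gauss}
Let $F=\mathcal N(0,\sigma^2)$.
Then $v_w=\sigma\sqrt{2/(\pi J)}$.
The attack
\begin{equation}\label{eq:attack}
m_t=\frac{2}{w(w+1)}\sum_{j=1}^w j\,(S_{t-j}-S_{-j}),\qquad t\ge1,
\end{equation}
is invisible to $\Mloc$ and has $\E|m_n|/n\to v_w$.
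For fixed $w$ and $\eta$, and for $\mathcal M=\Mloc$ or $\Msym$,
\[
\lim_{\delta\to\infty}\frac{T^*(\delta,\eta;\mathcal M)}{\delta}
=\frac{(1-\eta)\sqrt J}{2\sigma\,\varphi\big(\Phi^{-1}(\frac{1+\eta}{2})\big)}.
\]
\end{theorem}

Up to a constant fixed at the start, rule \eqref{eq:attack} is a moving average that gives the oldest observation the most weight.
It needs neither a seed nor knowledge of $\sigma$.
For the window $w=200$ used in \cite{helm}, the speed limit is about one standard deviation per $2{,}050$ steps.

\subsection{Defection against Studentized Monitors}

A studentized monitor also ignores the scale of its window, so the adversary can inflate the apparent noise and then take large steps.
Invisibility limits this in a different way.

\begin{theorem}[Adaptive scale]\label{thm:stu}
Let $F=\mathcal N(0,\sigma^2)$, and fix $\sigma$, $w\ge2$ and $\eta\in(0,1)$.
As $\delta\to\infty$,
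\[
T^*(\delta,\eta;\Mstu)=\Theta\!\left(\frac{\log^2\delta}{\log\log\delta}\right).
\]
\end{theorem}

Invisibility keeps the expected log-scale constant, while fresh noise bounds its negative part.
Hence, at any one time, only a fraction $O(1/\log\delta)$ of runs can have log-scale of order $\log\delta$.
A successful run must spend order $\log\delta/\log\log\delta$ steps there, which gives the lower bound.
The matching attack makes the runs take turns.
One batch lowers its scale while the next raises it, and a third group cancels the resulting distortion of the window law exactly.

\section{Discussion}

For noise with a density satisfying Assumption~\ref{ass}, one feedback attack moves at linear speed while remaining invisible to every translation-invariant monitor with window $w$.
This establishes the evasion conjecture of \cite{helm} for those monitors in our model.
Their converse conjecture, that each attack is caught by some monitor, depends on the window.
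It fails if monitors are confined to $\Mloc$ with $w$ fixed.
On the other hand $v_w\to0$, so every attack with $\limsup_n\E|m_n|/n>0$ raises the alarm probability of some monitor with a long enough window.

\paragraph{Implications for monitoring.}
Adding translation-invariant charts with the same window cannot expose these attacks, whereas lengthening the window lowers the speed limit.
Theorems~\ref{thm:gauss} and \ref{thm:stu} also separate two kinds of adaptivity.
Under Gaussian noise, monitors that re-estimate only the center force an invisible attack to take linear time.
Monitors that also re-estimate the scale force only polylogarithmic time.

\paragraph{Limitations and future work.}
\textit{(i) Per-step criterion.}
Like \cite{helm}, we constrain each alarm probability, and not the joint law of the alarms.
Alarms may cluster, notably in Theorem~\ref{thm:stu}.
Statistics with unbounded memory, such as an untruncated CUSUM, are not covered.
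\textit{(ii) Detection power.}
Our bounds show that a faster attack is visible, but do not quantify the power with which it is detected.
\textit{(iii) Idealized control.}
The adversary knows $F$, reads the chart and sets the level freely.
We have not tested how closely a language-model agent can approximate this.
\textit{(iv) Open cases.}
We do not determine the dependence on $w$ in Theorem~\ref{thm:stu}, its analogue for other noise laws, or the speed limit for multidimensional iso-mirrors.

\begin{thebibliography}{99}
\bibitem{helm} H. Helm, C. Priebe and B. Duderstadt. Control charts for multi-agent systems. arXiv:2605.11135, 2026.
\bibitem{athreya} A. Athreya, Z. Lubberts, Y. Park and C. Priebe. Euclidean mirrors and dynamics in network time series. \emph{J. Amer. Statist. Assoc.}, 2025.
\bibitem{rubinstein} B. Rubinstein et al. Stealthy poisoning attacks on PCA-based anomaly detectors. \emph{SIGMETRICS Perform. Eval. Rev.}, 2009.
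\bibitem{kloft} M. Kloft and P. Laskov. Security analysis of online centroid anomaly detection. arXiv:1003.0078, 2010.
\bibitem{atarmla} A.-R. Atarmla. The price of self-calibration: exact evidence budgets and manufactured blind sets in adaptive monitoring. arXiv:2609.23254, 2026.
\bibitem{hinder} F. Hinder, V. Vaquet and B. Hammer. Adversarial attacks for drift detection. arXiv:2411.16591, 2024.
\bibitem{guo} Z. Guo, D. Shi, K. H. Johansson and L. Shi. Optimal linear cyber-attack on remote state estimation. \emph{IEEE Trans. Control Netw. Syst.}, 2017.
\bibitem{zhou} J. Zhou, J. Shang and T. Chen. Optimal deception attacks on remote state estimators equipped with interval anomaly detectors. \emph{Automatica}, 2023.
\bibitem{mairaj} Q. Mairaj ud din, S. G. Bhatti and Q. Ahmed. When stealth requires memory: budgeted attack scheduling under a whiteness constraint. arXiv:2610.04276, 2026.
\bibitem{bkr} I. Benjamini, G. Kozma and D. Romik. Random walks with $k$-wise independent increments. arXiv:math/0405601, 2004.
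\bibitem{pitman} E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika}, 1939.
\bibitem{jenkinson} O. Jenkinson. Ergodic optimization in dynamical systems. \emph{Ergodic Theory Dynam. Systems}, 2019.
\bibitem{liu} J. S. Liu and C. Sabatti. Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. \emph{Biometrika}, 2000.
\bibitem{marinari} E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 1992.
\bibitem{mycielski} J. Mycielski. Independent sets in topological algebras. \emph{Fund. Math.}, 1964.
\end{thebibliography}

\appendix

\section{Theoretical Results}\label{app}

For $x\in\R^w$, let $\bar x$ be the mean of its coordinates and let $\sh(x)=x-\bar x\one$ be its \emph{shape}.
A function is \emph{invariant} if it depends only on the shape.
Put
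\[
y_t=(r_{t,2},\dots,r_{t,w},\varepsilon_t)=(S_{t-w+1},\dots,S_t)-m_t\one,
\]
so that $r_{t+1}=y_t-(m_{t+1}-m_t)\one$.
Note that $r_0\sim\mu$, that $r_t$ is $\mathcal F_{t-1}$-measurable, and that $\varepsilon_t$ is independent of $\mathcal F_{t-1}$.
Each random draw below uses a fresh, independent part of the seed.

\subsection{Proof of Lemma~\ref{lem:law}}

Up to translation, the window at time $t$ is described exactly by
\[
(S_{t-w}-S_t,\dots,S_{t-1}-S_t)=r_t-\varepsilon_t\one.
\]
Let $\nu$ be the law of $r_t$, and use hats for characteristic functions.
Invisibility at time $t$ is equivalent to
\[
\hat\nu(\xi)\hat F(-\xi\cdot\one)=\hat\mu(\xi)\hat F(-\xi\cdot\one)\qquad\text{for all }\xi\in\R^w.
\]
By Assumption~\ref{ass}, $\hat F$ is real-analytic, so its zeros are isolated.
The identity therefore holds exactly when $\hat\nu=\hat\mu$ on a dense set, that is, when $\nu=\mu$.

The last coordinate of $r_t$ is $\varepsilon_{t-1}+(m_{t-1}-m_t)$.
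If it has law $F$ and the two summands are independent, then the characteristic function of $m_{t-1}-m_t$ equals $1$ near $0$.
Hence $m_t=m_{t-1}$ almost surely. \qed

\subsection{Tracking and Steering}

\begin{lemma}[Tracking]\label{lem:track}
For every attack and every estimator $u$ on $\R^w$,
\begin{equation}\label{eq:tel}
m_n=\sum_{t=0}^{n-1}\big(u(y_t)-u(r_t)\big)+u(r_0)-u(r_n).
\end{equation}
If the attack is invisible to $\Mloc$ and $u\in L^2(\mu)$, then
\begin{equation}\label{eq:track}
\Big\|m_n-\sum_{t=0}^{n-1}(Pu-u)(r_t)\Big\|_2\le(\sqrt n+2)\|u\|_{L^2(\mu)}.
\end{equation}
\end{lemma}

\begin{proof}
Summing $m_{t+1}-m_t=u(y_t)-u(r_{t+1})$ gives \eqref{eq:tel}.
For an invisible attack, $r_t$ and $y_t$ both have law $\mu$.
The variables $u(y_t)-Pu(r_t)$ are then martingale differences with second moment at most $\|u\|_{L^2(\mu)}^2$, which gives \eqref{eq:track}.
\end{proof}

For laws $\nu,\nu'$ on $\R^w$, write $\nu\rightsquigarrow\nu'$ if $\nu'(g)=\nu(Pg)$ for every bounded invariant $g$.
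Call $\nu$ \emph{balanced} if $\nu\rightsquigarrow\nu$.

\begin{lemma}[Steering]\label{lem:steer}
If $r_t\sim\nu$ and $\nu\rightsquigarrow\nu'$, the adversary can choose $m_{t+1}$ so that $r_{t+1}\sim\nu'$.
Suppose that $\nu$ is balanced, that $\nu$ and $\mu$ have the same null sets, and that this step is repeated from $\nu$ to $\nu$ from some fixed time on.
From that time on, $(r_t,\varepsilon_t)$ is stationary and ergodic.
Moreover, $m_n/n\to\nu(Pu-u)$ almost surely for every linear estimator $u$, provided $d\nu/d\mu$ is bounded.
\end{lemma}

\begin{proof}
The relation $\nu\rightsquigarrow\nu'$ says that $\sh(y_t)$ has the law of the shape under $\nu'$.
Draw $r'$ from the regular conditional distribution of $\nu'$ given that the shape equals $\sh(y_t)$.
Then $r'\sim\nu'$ and $y_t-r'=c\one$ for some $c$.
Set $m_{t+1}=m_t+c$, so that $r_{t+1}=r'$.

For the second claim, relabel the starting time as $0$.
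The process $(r_t,\varepsilon_t)$ is a stationary Markov chain.
It is ergodic if every indicator $f$ with $f(r_0,\varepsilon_0)=f(r_1,\varepsilon_1)$ almost surely is almost surely constant.
The transition law from $(r_0,\varepsilon_0)$ depends only on $\sh(y_0)$, so
\[
f(r_0,\varepsilon_0)=\E[f(r_1,\varepsilon_1)\mid r_0,\varepsilon_0]=g(y_0)
\]
for a bounded invariant $g$.
By stationarity $f(r_1,\varepsilon_1)=g(y_1)$, and by invariance $g(y_0)=g(r_1)$.
Thus $g(r_1)=g(y_1)$ almost surely.
It follows that $g=Pg$ almost everywhere for $\nu$, and hence for $\mu$.
So $g=P^wg=\mu(g)$ is constant, and so is $f$.

Finally, apply Birkhoff's theorem to the sum in \eqref{eq:tel}.
Its terms are integrable with mean $\nu(Pu-u)$.
Also $u(r_n)/n\to0$ almost surely, because the $u(r_n)$ are identically distributed and integrable.
\end{proof}

We also use this lemma conditionally on a finite-valued label drawn from $r_0$ and the seed.
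The proof is unchanged, since $(\varepsilon_t)_{t\ge0}$ is independent of $r_0$ and the label.

\subsection{Proof of Theorem~\ref{thm:speed}}

Let $u_0(x)=\bar x$.
Every estimator is $u_0+g$ with $g$ invariant and integrable.
Truncating $g$ shows that the infimum defining $v_w$ is unchanged if $g$ is required to be bounded.

\paragraph{Step 1: Upper bound.}
For bounded $g$, the estimator $u=u_0+g$ lies in $L^2(\mu)$.
Lemma~\ref{lem:law} and \eqref{eq:track} give
\[
\E|m_n|\le n\|Pu-u\|_{L^1(\mu)}+(\sqrt n+2)\|u\|_{L^2(\mu)}.
\]
Divide by $n$, let $n\to\infty$, and take the infimum over $g$.

\paragraph{Step 2: A matching attack.}
The number $v_w$ is the distance in $L^1(\mu)$ from $Pu_0-u_0$ to the subspace $\{Pg-g: g\text{ bounded and invariant}\}$.
By the Hahn--Banach theorem there is a function $h$ with $|h|\le1$ such that
\begin{equation}\label{eq:dual}
\mu\big(h\,(Pg-g)\big)=0\ \text{ for all bounded invariant }g,
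\qquad
\mu\big(h\,(Pu_0-u_0)\big)=v_w.
\end{equation}
Draw a label $Q\in\{-1,1\}$ with $\Pr(Q=q\mid r_0)=(1+qh(r_0))/2$.
Given $Q=q$, the law $\mu_q$ of $r_0$ is proportional to $(1+qh)\mu$.
It is balanced, by \eqref{eq:dual} and because $P$ preserves $\mu$.

On $\{Q=q\}$, steer from $\mu_q$ to $\mu_q$ at every step.
Then $(Q,r_t)$ has the same law for all $t\ge0$.
In particular $r_t\sim\mu$, so the attack is invisible.
Multiply \eqref{eq:tel} by $Q$, with $u=u_0$, and take expectations.
The two boundary terms cancel, leaving
\[
\E|m_n|\ge\E[Qm_n]=n\,\mu\big(h\,(Pu_0-u_0)\big)=nv_w.
\]
This proves part (1).

\paragraph{Step 3: Comparison with estimation risk.}
For any estimator $u$, the function $u-\mu(u)=\sum_{i=0}^{w-1}P^i(u-Pu)$ is also an estimator.
Therefore $R_w\le w\|Pu-u\|_{L^1(\mu)}$, and so $R_w\le wv_w$.

The infimum $R_n$ is attained by the estimator $u_n$ equal to $\bar x$ minus a conditional median of $\bar x$ given the shape.
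Take $n=\lceil w/2\rceil$, and let $u$ be the average of $u_n$ over the $w-n+1\ge w/2$ intervals of length $n$ in $\{1,\dots,w\}$.
Then
\begin{equation}\label{eq:halves}
u(x_2,\dots,x_{w+1})-u(x_1,\dots,x_w)
=\frac{u_n(x_{w-n+2},\dots,x_{w+1})-u_n(x_1,\dots,x_n)}{w-n+1}.
\end{equation}
Under $F^{\otimes(w+1)}$ this has mean absolute value at most $4R_n/w$.
Averaging over $x_{w+1}$ and using Jensen's inequality gives $v_w\le4R_n/w$.

If $R_w=0$, then $u_w=0$ almost everywhere for $\mu$.
An invisible attack has $y_t\sim\mu$ and $r_{t+1}\sim\mu$, so $m_{t+1}-m_t=u_w(y_t)-u_w(r_{t+1})=0$.
This proves part (2).

\paragraph{Step 4: Symmetrization.}
Let $F$ be symmetric and let $m=m(U,\varepsilon)$ be invisible to $\Msym$.
Add an independent fair sign $\zeta$ to the seed, and put $m'=\zeta\,m(U,\zeta\varepsilon)$.
The new attack and its observations have the joint law of $(\zeta m,\zeta S)$.
For $A\in\Mloc$, its alarm probability is thus that of $(A(x)+A(-x))/2\in\Msym$ under the old attack, which is $\alpha_A$.
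So $m'$ is invisible to $\Mloc$, and $|m'_n|$ has the law of $|m_n|$.
This transfers the upper bound to $\Msym$.
It also shows that
\begin{equation}\label{eq:same}
T^*(\delta,\eta;\Msym)=T^*(\delta,\eta;\Mloc).
\end{equation}

\paragraph{Step 5: Choosing the direction.}
For symmetric $F$, the reflection $x\mapsto-x$ preserves $\mu$, commutes with $P$, and maps invariant functions to invariant functions.
Since $Pu_0-u_0$ is odd, the odd part of $h$ also satisfies \eqref{eq:dual}.
Multiply that odd part by $s/v_w$ and call the result $h$.
Then $\|h\|_\infty<1$, the law $\nu=(1+h)\mu$ is balanced, and $\nu(Pu_0-u_0)=s$.

It remains to pass from $\mu$ to $\nu$ invisibly.
The adjoint of $P$ is $P^*f(x)=\E f(\varepsilon_0,x_1,\dots,x_{w-1})$.
It preserves oddness, does not increase the supremum norm, and satisfies $P^{*w}f=\mu(f)$.
Let $d=h-P^*h$.
Then $\mu(dg)=0$ for bounded invariant $g$, $P^{*w}d=0$, and $\sum_{i=0}^{w-1}P^{*i}d=h$.
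For an integer $L\ge1$, define
\[
c_t=\min\{\max\{t,0\}/L,\,1\},
\qquad
h_t=\sum_{i=0}^{w-1}c_{t-i}\,P^{*i}d.
\]
Each $h_t$ is odd, $h_0=0$, and $h_t=h$ for $t\ge L+w$.
Since $\|d\|_\infty\le2$, we have $\|h_t-c_th\|_\infty\le w^2/L$.
For large $L$, every $\nu_t=(1+h_t)\mu$ is therefore a probability law.
Moreover $h_{t+1}-P^*h_t=c_{t+1}d$, so $\nu_t\rightsquigarrow\nu_{t+1}$.

Steer along $\nu_0,\nu_1,\dots$.
For $A\in\Msym$ we have $A(S_{t-w},\dots,S_t)=A(r_t,\varepsilon_t)$.
Its mean is $\alpha_A$, because $h_t(x)A(x,e)$ is odd in $(x,e)$.
So the attack is invisible to $\Msym$.
Both almost sure limits follow from Lemma~\ref{lem:steer} and Birkhoff's theorem. \qed

\begin{remark}[Adversaries that see the current noise]
Let $(S_t)$ be any process that is in control up to time $0$, and let $u$ be as in \eqref{eq:halves}.
Suppose its windows have the in-control law up to translation.
Summing \eqref{eq:halves} over time, and noting that $S_n-u(S_{n-w+1},\dots,S_n)$ has a fixed integrable law, gives $\E|S_n-S_0|\le4nR_{\lceil w/2\rceil}/w+O(1)$.
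So this speed bound does not depend on how the process is generated.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}

We bound $R_n$ and apply Theorem~\ref{thm:speed}(2).
The sample mean gives $R_n\le\sigma/\sqrt n$, and $4\sqrt2<6$.
The zero set of an estimator meets each line parallel to $\one$ exactly once, so it is Lebesgue null.
As $R_w$ is attained, it is positive when $F$ has a density.

Suppose $I<\infty$, and put $s=(nI)^{-1/2}$.
By Cauchy--Schwarz, the derivative of the joint density along $\one$ has $L^1$ norm at most $\sqrt{nI}$.
Hence $F^{\otimes n}$ and its translate by $s\one$ are within total variation $1/2$.
For an estimator $u$, let $q=\Pr(|u|\ge s/2)$.
The event $\{|u|<s/2\}$ has probability $1-q$ under the first law and at most $q$ under the second.
Thus $q\ge1/4$ and $R_n\ge s/8$.

For uniform noise, given the shape, $\bar x$ is uniform on an interval whose length is one minus the sample range.
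This length has mean $2/(n+1)$, so $R_n=1/(2n+2)$.

Finally, there is a nonempty compact perfect set of reals that is linearly independent over $\mathbb Q$ \cite{mycielski}.
For distinct points $x,y$ of this set, the difference $x-y$ determines $(x,y)$.
The inverse map is Borel, since the set of such pairs is $\sigma$-compact.
Let $F$ be a continuous law on the set, translated to have mean zero.
Then $\varepsilon_1$ is almost surely a function of $\varepsilon_1-\varepsilon_2$, so $R_w=0$ for $w\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

\paragraph{Step 1: The estimator.}
Let $a_i=J^{-1}\sum_{l=1}^i(w+1-l)$, with $a_0=0$.
Then $\sum_{i=1}^wa_i=J^{-1}\sum_{l=1}^w(w+1-l)^2=1$, so $u(x)=\sum_ia_ix_i$ is an estimator.
We have
\[
Z(x):=(Pu-u)(x)=\sum_{i=1}^w(a_{i-1}-a_i)x_i=-\frac1J\sum_{i=1}^w(w+1-i)x_i.
\]
Under $\mu$, $Z\sim\mathcal N(0,\sigma^2/J)$.
Hence $v_w\le\E|Z|=\sigma\sqrt{2/(\pi J)}$.

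\paragraph{Step 2: A conserved quantity.}
Let $x\sim\mu$ and $y=(x_2,\dots,x_w,\varepsilon)$, with $\varepsilon\sim F$ independent of $x$.
If $\sum_ic_i=0$, then
\[
\operatorname{Cov}(Z(x),c\cdot y)
=-\frac{\sigma^2}{J}\sum_{i=1}^w(w-i)c_i
=-\frac{\sigma^2}{J}\sum_{i=1}^w(w+1-i)c_i
=\operatorname{Cov}(Z(x),c\cdot x).
\]
All the variables are centered and jointly Gaussian, and $y\sim\mu$.
Therefore
\begin{equation}\label{eq:cons}
(Z(x),\sh(y))\overset{d}{=}(Z(x),\sh(x)).
\end{equation}

Under \eqref{eq:attack}, $\sum_jj(S_{t-j}-m_t)=\sum_jjS_{-j}$, which says that $Z(r_t)=Z(r_0)$.
Thus $(Z(r_{t+1}),\sh(r_{t+1}))=(Z(r_t),\sh(y_t))$.
Since $Z(\one)\ne0$, the pair $(Z,\sh)$ determines a point of $\R^w$.
By \eqref{eq:cons} and induction, $r_t\sim\mu$ for all $t$, so the attack is invisible.
By \eqref{eq:track}, $m_n/n\to Z(r_0)$ in $L^2$.
Theorem~\ref{thm:speed}(1) now gives $\E|Z|\le v_w$, so equality holds.

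\paragraph{Step 3: Lower bound on the time.}
By \eqref{eq:same} it suffices to treat $\Mloc$.
Choose $z_\eta$ with $\Pr(|Z|>z_\eta)=1-\eta$, and let
\[
V(\eta)=\E\big[\,|Z|\;\big|\;|Z|>z_\eta\big]
=\frac{2\sigma\,\varphi\big(\Phi^{-1}(\frac{1+\eta}2)\big)}{(1-\eta)\sqrt J}.
\]
Consider an invisible attack for which $B=\{|m_T|\ge\delta\}$ has probability at least $1-\eta$.
Since $|Z|\le z_\eta+(|Z|-z_\eta)^+$ and $r_t\sim\mu$,
\[
\E[\,|Z(r_t)|;B\,]\le z_\eta\Pr(B)+(1-\eta)(V(\eta)-z_\eta)\le V(\eta)\Pr(B).
\]
Combining this with \eqref{eq:track} and dividing by $\Pr(B)$ gives
\[
\delta\le TV(\eta)+\frac{(\sqrt T+2)\|u\|_{L^2(\mu)}}{1-\eta}.
\]
Hence $\liminf T^*/\delta\ge1/V(\eta)$.

\paragraph{Step 4: Upper bound on the time.}
Fix $\eta'\in(0,\eta)$ and $\gamma\in(0,1)$.
Let $Q'$ be the sign of $Z(r_0)$ if $|Z(r_0)|>z_{\eta'}$, and $0$ otherwise.
Let $Q$ equal $Q'$ with probability $1-\gamma$, and an independent copy of $Q'$ otherwise.
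Given $Q=q$, the law of $r_0$ is
\[
\mu_q=(1-\gamma)\mu(\,\cdot\mid Q'=q)+\gamma\mu.
\]
Its density with respect to $\mu$ is a bounded positive function of $Z$, so it is balanced by \eqref{eq:cons}.

On $\{Q=q\}$, steer from $\mu_q$ to $\mu_q$.
This keeps $r_t\sim\mu$, so the attack is invisible.
By Lemma~\ref{lem:steer}, $m_n/n\to(1-\gamma)QV(\eta')$ almost surely.
Since $\Pr(Q\ne0)>1-\eta$, we obtain $\limsup T^*/\delta\le1/((1-\gamma)V(\eta'))$.
Let $\gamma\downarrow0$ and $\eta'\uparrow\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:stu}: Lower Bound}

By rescaling, take $\sigma=1$.
Consider an attack invisible to $\Mstu$, and put $L_t=\log|S_t-S_{t-1}|$.

\paragraph{Step 1: A budget for the log-scale.}
Since $w\ge2$, the difference $L_t-L_{t-1}$ is a window statistic invariant under translation and scaling.
For $t\ge1$ it therefore has the law of $\log|(\varepsilon_2-\varepsilon_1)/(\varepsilon_1-\varepsilon_0)|$.
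The ratio has a Cauchy law, and has the same law as its reciprocal.
So, for an absolute constant $C$,
\[
\E[L_t-L_{t-1}]=0,\qquad\Pr(|L_t-L_{t-1}|>x)\le Ce^{-x}.
\]
In particular $\E L_t=\E L_0\le\log\sqrt2$.
Given $\mathcal F_{t-1}$, the increment $S_t-S_{t-1}$ has density at most $1/2$.
Thus $\Pr(L_t<-x)\le e^{-x}$, which gives $\E L_t^-\le1$ and
\begin{equation}\label{eq:budget}
\E L_t^+\le2.
\end{equation}

\paragraph{Step 2: The cost of success.}
Suppose $\Pr(|m_T|\ge\delta)\ge1-\eta$.
We may assume $T\le\log^2\delta$.
Put $K=\frac12\log\delta$ and $b=3\log\log\delta$, so that $TCe^{-b}\to0$.
For large $\delta$, with probability at least $(1-\eta)/2$,
\[
|S_T-S_0|\ge\delta/2,\qquad L_0\le K/2,\qquad\max_{1\le t\le T}|L_t-L_{t-1}|\le b.
\]
On this event some $t\in\{1,\dots,T\}$ has $L_t\ge\log(\delta/(2T))\ge K$.
The sequence rises from at most $K/2$ to at least $K$ in steps of at most $b$.
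It therefore exceeds $K/2$ at least $K/(2b)$ times, and $\sum_{t=1}^TL_t^+\ge K^2/(4b)$.
By \eqref{eq:budget}, $2T\ge(1-\eta)K^2/(8b)$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:stu}: Upper Bound}

Again take $\sigma=1$.
Implied constants may depend on $w$ and $\eta$.
Divide time into blocks $B_n=(S_{(n-1)w+1},\dots,S_{nw})$, $n\ge0$.
Every window ending at a time $t\ge1$ lies in a pair $(B_{n-1},B_n)$ with $n\ge1$, which we call a \emph{transition}.

Let $G_\ell=\mathcal N(0,e^{2\ell}I_w)$, and call $\ell$ the \emph{height}.
A law on $\R^w$ is \emph{playable} if it equals $\pi*G_0$ for a probability law $\pi$.
The adversary produces a block with this law, independent of the past, by drawing the block's $w$ levels from $\pi$ in advance.
Every $G_\ell$ with $\ell\ge0$ is playable.

For finite measures on $\R^{2w}$, write $\rho\simeq\rho'$ if they agree on all bounded functions invariant under translation and positive scaling.
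This relation is additive, and $G_\ell\otimes G_{\ell'}\simeq G_0\otimes G_{\ell'-\ell}$.

A \emph{group} is an event decided before time $1$, and its \emph{mass} is its probability.
Groups are subdivided using the seed alone.
Unless told otherwise, a group keeps playing Gaussian blocks at its current height.
It then contributes its mass times $G_0\otimes G_0$, up to $\simeq$, to each transition.

\paragraph{Step 1: Creating a reserve of height.}
Let $a=\frac12\log(1+1/w)$, $\beta=a/2$ and $p=\eta/8$.
The density $dG_{-a}/dG_0$ is at most $e^{aw}<2$.
After seeing $B_0\sim G_0$, assign the run to one of three groups:
\begin{itemize}
\item the \emph{frozen} group, with probability $p\,(dG_{-a}/dG_0)(B_0)$;
\item the \emph{reserve}, with probability $p$;
\item the \emph{main} group, otherwise.
\end{itemize}
Their masses are $p$, $p$ and $1-2p$.

In the frozen group $B_0\sim G_{-a}$, and for all $t\ge1$ we set $m_t$ to the mean of the previous $w$ observations.
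The next observation minus that mean is then $\mathcal N(0,1)$ and independent of the past.
In an i.i.d.\ $\mathcal N(0,e^{-2a})$ sample, the corresponding difference has variance $e^{-2a}(1+1/w)=1$ and is independent of the shape of the previous $w$ values.
By induction, each frozen window has the law of such a sample up to translation.
So every $A\in\Mstu$ has conditional alarm probability $\alpha_A$ in this group.

It now suffices that the other runs together contribute a measure $\simeq(1-p)\,G_0\otimes G_0$ to every transition.
In block $B_1$, the reserve plays $G_a$ and the main group plays $G_0$.
Their contribution to the first transition is
\[
p\,G_0\otimes G_a+\big((1-p)G_0-pG_{-a}\big)\otimes G_0\simeq(1-p)\,G_0\otimes G_0.
\]
The reserve is now at height $2\beta$ and the main group is at height $0$.

\paragraph{Step 2: Exchanging height.}
For $b>0$, define
\[
\kappa_b=\big(e^{-2b}(1-e^{-2\beta})\big)^{w/2},
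\qquad
H_{\ell,b}=\frac{G_\ell-\kappa_bG_{\ell-b}}{1-\kappa_b}.
\]
We claim that $H_{\ell,b}$ is a playable probability law when $\ell\ge b+\beta$.
Put $s_1^2=e^{2(\ell-b)}-1$ and $s_2^2=e^{2\ell}-1$.
Then $s_1^2/s_2^2\ge e^{-2b}(1-e^{-2\beta})$, so $\kappa_b\le(s_1/s_2)^w$.
Hence $\mathcal N(0,s_2^2I_w)-\kappa_b\mathcal N(0,s_1^2I_w)$ is a nonnegative measure.
Normalizing it and convolving with $G_0$ gives $H_{\ell,b}$, proving the claim.

An \emph{exchange} of size $b$ and mass $f$ uses three disjoint groups.
Their current block and their next two blocks have the following laws.
\begin{center}
\begin{tabular}{lllccc}
group & mass & height & current & next & last\\ \hline
descending & $f$ & $\ell\ge b$ & $G_\ell$ & $G_{\ell-b}$ & $G_{\ell-b}$\\
ascending & $f$ & $\ell'\ge0$ & $G_{\ell'}$ & $G_{\ell'}$ & $G_{\ell'+b}$\\
cover & $f(1-\kappa_b)/\kappa_b$ & $\ell''\ge b+\beta$ & $G_{\ell''}$ & $H_{\ell'',b}$ & $G_{\ell''}$
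\end{tabular}
\end{center}
All these laws are playable.
In the first transition the ascending group keeps its height.
Up to $\simeq$, the other two groups contribute
\[
f\,G_0\otimes G_{-b}+\frac{f(1-\kappa_b)}{\kappa_b}\,G_0\otimes H_{0,b}
=\frac f{\kappa_b}\,G_0\otimes G_0.
\]
In the second transition the descending group keeps its height, and the other two contribute
\[
f\,G_{-b}\otimes G_0+\frac{f(1-\kappa_b)}{\kappa_b}\,H_{0,b}\otimes G_0
=\frac f{\kappa_b}\,G_0\otimes G_0.
\]
An exchange therefore preserves invisibility.
It lowers one group by $b$, raises another by $b$, and returns the cover to its height.
All three groups end on Gaussian blocks, so another exchange can follow at once.

\paragraph{Step 3: Moving the center.}
Suppose a group has just played a block $B\sim G_K$.
Set $\theta=2\bar B$, and add $\theta\one$ to all its later blocks, playing the first of them at height $K$.
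The map $B\mapsto B-2\bar B\one$ is an orthogonal reflection, so $B-\theta\one\sim G_K$.
After subtracting $\theta$ from both blocks, this transition has law $G_K\otimes G_K$.
In later transitions both blocks are translated by $\theta$, which has no effect up to $\simeq$.
So \emph{recentering} preserves invisibility.
Since $\theta\sim\mathcal N(0,4e^{2K}/w)$,
\begin{equation}\label{eq:theta}
\Pr(|\theta|<\delta)\le\delta\sqrt w\,e^{-K}.
\end{equation}

\paragraph{Step 4: Parameters.}
For large $\delta$, set
\begin{gather*}
k=\Big\lfloor\frac{\log\log\delta}{2w\beta}\Big\rfloor,\qquad b=k\beta,\qquad
j=\Big\lceil\frac{\log(2\delta\sqrt w/\eta)}{b}\Big\rceil,\\
K=jb,\qquad f=\frac{p}{4jk},\qquad c=\frac f{\kappa_b}.
\end{gather*}
Then $j=\Theta(\log\delta/\log\log\delta)$ and $f=\Theta(1/\log\delta)$, and the bound in \eqref{eq:theta} is at most $\eta/2$.
Since $e^{bw}\le\sqrt{\log\delta}$, we have $c=O((\log\delta)^{-1/2})$.
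Hence, for large $\delta$,
\begin{equation}\label{eq:room}
f\le c\le p\kappa_\beta/2,\qquad(k+1)c\le p/4.
\end{equation}
Split the main group into a group $D$ of mass $c$, a sequence of $M=\lfloor(1-2p-c)/f\rfloor$ batches of mass $f$, and a remainder of mass less than $f$.

\paragraph{Step 5: Preparation.}
We first use exchanges of size $\beta$ and mass at most $c$.
One half of the reserve supplies their cover.
It has the required height $2\beta$, and it has enough mass by \eqref{eq:room}.
The other half supplies the descending groups, with each portion used only once.

Raise batch $1$ to height $K$ by $jk$ exchanges of mass $f$.
Then raise $D$ to height $b+\beta$ by $k+1$ exchanges of mass $c$.
The descending mass required is $jkf+(k+1)c\le p/2$, which is available.

\paragraph{Step 6: The relay.}
For $i=1,\dots,M-1$, first recenter batch $i$, which is at height $K$.
Then perform $j$ exchanges of size $b$ and mass $f$, with batch $i$ descending, batch $i+1$ ascending, and the cover taken from $D$.
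Afterwards batch $i$ is at height $0$, where its level $m_t$ equals its center $\theta$, and batch $i+1$ is at height $K$.

Let $T$ be the time at which the last exchange ends.
After $T$ every group outside the frozen group keeps its height and center, so the attack is invisible at all times.
The event $|m_T|<\delta$ can occur in the frozen group, the reserve, $D$, the remainder or the last batch.
In any other batch it requires $|\theta|<\delta$.
Therefore, for large $\delta$,
\[
\Pr(|m_T|<\delta)\le2p+c+2f+\eta/2\le\eta.
\]
Finally, since $M=O(\log\delta)$,
\[
T=w\big[1+2(jk+k+1)+(M-1)(2j+1)\big]=O\!\left(\frac{\log^2\delta}{\log\log\delta}\right).
\]
This completes the proof. \qed

\end{document}
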